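# A Fusion-Rule Obstruction to Representing Topological Codes by Polynomial-Weight Restricted Boltzmann Machines in Any Local Basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stabilizer states are given exactly by small restricted Boltzmann machines (RBMs). We study how far this extends to non-Abelian codes when the basis may be adapted by a shallow circuit. The size of an RBM counts its neurons and the magnitudes of the real parts of its parameters, normalization included. Consider a quantum double or string-net code on an $L\times L$ torus in which some anyon and its antiparticle can fuse to a non-Abelian anyon. We prove that after any fixed change of basis of range $r$, all but an arbitrarily small fraction of the code states need size $e^{\Omega(L/r)}$, even to reproduce their measurement statistics to small constant relative entropy. No complexity assumption is used. Together with an explicit construction, this shows that all code states of Kitaev's model for a finite group $G$ have exact polynomial-size RBMs in some common local basis if and only if $G$ is nilpotent of class at most two.

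## I. Introduction

Every variational method in many-body physics rests on a compressed description of the wave function, and one wants to know which phases of matter the description can reach. For tensor networks, non-Abelian topological order is no obstacle. The ground states of Kitaev's quantum double models [1] and of Levin–Wen string-nets [2] have bounded bond dimension [3]. Much less is known about the restricted Boltzmann machine (RBM) states of Carleo and Troyer [4].

Exact RBMs were found early for the toric code [5]. Zhang, Jia, Wu and Guo [6] and Lu, Gao and Duan [7] then treated all stabilizer states, and Pei and Clark [8] reduced the number of neurons. Reference [7] also covers twisted quantum doubles of $\mathbb Z_2^k$, some of which are non-Abelian. Chen, Yan and Cui [9] treated arbitrary code states of the toric code. These papers leave open the cases of general finite groups and Hopf algebras [6, 9] and of the doubled Fibonacci model [7, 9].

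On the negative side, Gao and Duan [10] excluded RBMs for certain states under a complexity assumption. Unconditional bounds for networks with limited weights have been obtained from inner-product functions in a prescribed basis [11, 12], and Fourier-analytic measures of expressivity are developed in [13]. Hardness in one basis, however, need not reflect the phase. For instance, one Hadamard gate turns $\sum_{x,y}|x,y,x\cdot y\rangle$ into a hypergraph state, which has a small RBM [7]. A basis-independent obstruction is known for stabilizer descriptions of non-Abelian phases [14], but the examples of [7] show that it does not carry over to RBMs.

In this work we find a basis-independent obstruction for RBMs, which can be read off from the fusion rules:

> **(F)** Some product $a\times\bar a$ contains a non-Abelian anyon.

Our results concern exactly solvable codes on the torus, and the size of an RBM includes its weights, as in Eq. (2) below.

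1. If (F) holds, then in every basis of range $r$, most code states need size $e^{\Omega(L/r)}$. A smaller RBM of size $\Lambda$ has constant error in relative entropy and infidelity $\Omega(\Lambda^{-2})$ (Theorem 4).
2. The whole code space of Kitaev's model has exact polynomial-size RBMs in the group basis exactly when $G$ is Abelian. It has them in some local basis exactly when $G$ is nilpotent of class at most two (Theorem 12).
3. Among string-net anyon theories in which no $a\times\bar a$ contains an Abelian fermion, those realized by such a code space are exactly the twisted gauge theories of Abelian groups (Corollary 13).

The groups of class two are also those whose quantum doubles were prepared with one round of measurements in [15].

The main tool is a selection rule: a shallow circuit has exponentially small matrix elements between flux sectors of different quantum dimension (Theorem 3). Its closest precedents are the constraints of Beverland *et al.* [16] on circuits that preserve the code space, and the depth bounds for non-Abelian string operators [17, 18]. We need to control arbitrary circuits, with exponentially small error. The proof uses the Markov mixture of anyon sectors from [17, 19].

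Section II fixes the definitions and Section III proves the selection rule. Section IV derives the lower bound. Section V gives the construction and the classification, and Section VI lists what remains open.

## II. Preliminary Notions

The system has $n=L^2$ sites on the torus $\mathbb Z_L^2$, with the maximum-norm distance. A site has dimension $q\ge2$. It holds one unit cell of the model and any ancillas, which start in a fixed pure product state. An RBM with $m$ hidden neurons is a normalized wave function

$$
\Phi(\mathbf v)=e^{\theta_0(\mathbf v)}\prod_{j=1}^m\bigl(1+e^{\theta_j(\mathbf v)}\bigr),\qquad \theta_j(\mathbf v)=\sum_{i=1}^n W_{ij}(v_i), \tag{1}
$$

where each $W_{ij}$ is a complex function of $v_i\in\{1,\dots,q\}$. This is the unary encoding of [7], and it includes all binary encodings. The biases and the normalization constant are absorbed into $W$. The *size* of the RBM is

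$$
\Lambda=n\log q+m+\sum_{j=0}^m\sum_{i=1}^n\max_{v_i}|\mathrm{Re}\,W_{ij}(v_i)|. \tag{2}
$$

Connectivity, imaginary parts and numerical precision are unrestricted.

A unitary $V$ has *range* $r$, an integer $r\ge1$, if conjugation by $V$ or $V^\dagger$ enlarges supports by distance at most $r$. A local circuit of depth $t$ has range $O(t)$. In the basis defined by $V$, a state $\psi$ has the Born distribution $P_\psi(\mathbf v)=|\langle\mathbf v|V|\psi\rangle|^2$.

An anyon $a$ has quantum dimension $d_a\ge1$ and is Abelian if $d_a=1$. We put $\mathcal D^2=\sum_a d_a^2$ and $p_a=d_a^2/\mathcal D^2$. For Abelian $g$, the modular $S$ matrix has the form

$$
S_{xg}=\frac{d_x}{\mathcal D}M_g(x). \tag{3}
$$

The braiding phase $M_g(x)$ is a character of the group of Abelian anyons as a function of $g$. It satisfies $M_g(z)=M_g(x)M_g(y)$ whenever $z$ occurs in $x\times y$.

On the torus the code space has an orthonormal *flux basis* $|a\rangle$, labeled by anyons. We write $\rho^a=|a\rangle\langle a|$ and denote reduced states by subscripts. A *band* is a set of consecutive full rows. We use four standard properties, in which $w$ is a constant of the model.

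**(T1)** All code states have the same reduced state on any rectangle with both sides at most $L-w$.

**(T2)** In each $\rho^a$, bands separated by at least $w$ rows are in a product state.

**(T3)** Let $Z\subseteq X$ be bands of heights between $w$ and $L/2$, where $X$ equals $Z$ or extends it by at least $w$ rows on each side. Take three adjacent blocks of columns, each of width at least $w$, with total width at most $L/2$. Let $A$ be the part of $Z$ in the middle block, $B$ the part of $Z$ in the two outer blocks, and $C$ the part of $X$ outside all three. Thus $ABC$ is an annulus containing $Z$. Then the states $\rho^a_Z$ have mutually orthogonal supports, and

$$
I(A:C|B)_{\rho^a}=\log(1/p_a).
$$

**(T4)** Properties (T2) and (T3) also hold with rows and columns exchanged, for a second orthonormal basis $|\tilde b\rangle$ with $\langle a|\tilde b\rangle=S_{ab}$.

We quote these properties for quantum doubles and string-nets. They are the error-correction condition [20], the factorization of minimally entangled states [21], the topological entanglement entropy in a flux sector [17, 22, 23], and the modular transformation law [16, 23].

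By a *topological code* we mean a family of codes that satisfies (T1)–(T4), possibly after adding ancillas and applying a unitary of bounded range. This includes the Hopf-algebra models that are locally equivalent to string-nets [24]. Implied constants depend only on the code.

Call a code *representable* if for some constant $r$ and every $L$ there is a unitary $V$ of range $r$ such that, for every code state $\psi$, the state $V\psi$ is an RBM of size $\mathrm{poly}(L)$.

**Problem 1.** Which topological codes are representable?

We begin with the action of local unitaries on the flux basis.

## III. Flux Sectors under Local Unitaries

Let $\lambda=\sum_a p_a\rho^a$. An annulus can be cut open and repaired, and the repaired annulus is in the state $\lambda$ whatever its flux was before.

**Lemma 2.** For regions as in (T3), there is a channel $\mathcal N$ on $AB$ that first discards $A$ and satisfies $\mathcal N(\rho)_{ABC}=\lambda_{ABC}$ for every state $\rho$ on the code space.

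*Proof.* By (T1), all code states agree on $AB$, on $B$ and on $BC$. On $ABC$ the $\rho^a$ are orthogonal, so the entropy of $\lambda_{ABC}$ exceeds their average entropy by $H(p)=\sum_ap_a\log(1/p_a)$. Hence

$$
I(A:C|B)_\lambda=\sum_a p_a\log(1/p_a)-H(p)=0 .
$$

Vanishing conditional mutual information gives a channel $\mathcal R$ from $B$ to $AB$ with $\mathcal R(\lambda_{BC})=\lambda_{ABC}$ [25]. Take $\mathcal N=\mathcal R\circ\mathrm{Tr}_A$ and use $\rho_{BC}=\lambda_{BC}$. ∎

**Theorem 3 (selection rule).** For every topological code there is $c_0>0$ such that every unitary $U$ of range $r$ satisfies

$$
|\langle b|U|a\rangle|=O(e^{-c_0L/r})\qquad\text{whenever } d_a\ne d_b .
$$

The same holds in the basis $|\tilde a\rangle$. The unitary need not preserve the code space.

*Proof.* Ancillas do not affect (T1)–(T4), and conjugation by a bounded-range unitary changes $r$ by a constant factor. So we may assume (T1)–(T4) directly. Replacing $U$ by $U^\dagger$ if necessary, we assume $p_a>p_b$. Put $\ell=w+2r$. We may assume $L\ge20\ell$, since otherwise the bound is trivial.

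Take a band $Z$ of height $\ell$. Extend it by $\ell$ rows on each side to get $Y$, and by $2\ell$ rows on each side to get $X$. Let $\mathcal U(\cdot)=U\cdot U^\dagger$, let $T$ be the trace distance, and put

$$
\delta=T\bigl(\mathcal U(\rho^a)_X,\ \rho^b_X\bigr).
$$

We first show that $\delta\ge(p_a-p_b)/4$.

Apply Lemma 2 twice, with blocks of width $\ell$. The pair $Z\subseteq X$ gives a channel $\mathcal N$ in columns $5\ell+1,\dots,8\ell$, with regions $A,B,C$. The pair $Y\subseteq Y$ gives a channel $\mathcal N'$ in columns $1,\dots,3\ell$, which discards a region $A'$. Define

$$
\mathcal M=\mathcal U\circ\mathcal N'\circ\mathcal U^{-1},\qquad \sigma=\mathcal U(\lambda)_Z,\qquad \tau=\mathcal M(\lambda)_Z .
$$

The channel $\mathcal M$ acts within distance $r$ of the support of $\mathcal N'$, hence inside $C$. The channel $\mathcal N$ acts inside $Z$.

*(i) $T(\sigma,\tau)\le\delta$.* We have $\mathcal M(\mathcal U(\rho^a))=\mathcal U(\mathcal N'(\rho^a))$. The state $\mathcal N'(\rho^a)$ equals $\lambda$ on $Y$, and $Y$ contains the $r$-neighborhood of $Z$. So $\mathcal M(\mathcal U(\rho^a))_Z=\sigma$. As $\mathcal M$ acts inside $X$, it follows that $T(\sigma,\mathcal M(\rho^b)_Z)\le\delta$.

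For an observable $O$ on $Z$, the adjoint channel gives $\mathcal M^*(O)=U\,\mathcal N'^*(U^\dagger OU)\,U^\dagger$. This operator is supported within distance $r$ of $Y\setminus A'$, hence in a rectangle of width $L-\ell+2r=L-w$ and height $5\ell$. By (T1), $\mathcal M(\rho^b)_Z=\mathcal M(\lambda)_Z=\tau$.

*(ii) $\mathcal N(\tau)=\tau$.* The channels $\mathcal N$ and $\mathcal M$ have disjoint supports, so $\mathcal N(\tau)=\mathcal M(\mathcal N(\lambda))_Z$. The state $\mathcal N(\lambda)$ equals $\lambda$ on $ABC$, which contains both $Z$ and the support of $\mathcal M$.

*(iii) $T(\mathcal N(\sigma),\lambda_Z)\le\delta$.* The $r$-neighborhood of $Z\setminus A$ lies in a rectangle covered by (T1). So $\sigma$ and $\mathcal U(\rho^a)$ agree on $Z\setminus A$. Since $\mathcal N$ discards $A$, we get $\mathcal N(\sigma)=\mathcal N(\mathcal U(\rho^a)_Z)$. This is within $\delta$ of $\mathcal N(\rho^b_Z)=\lambda_Z$.

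Combining the three steps,

$$
T(\sigma,\lambda_Z)\le T(\sigma,\tau)+T(\mathcal N(\tau),\mathcal N(\sigma))+T(\mathcal N(\sigma),\lambda_Z)\le3\delta .
$$

Let $E$ project onto the support of $\rho^b_Z$. Orthogonality gives $\mathrm{Tr}(E\lambda_Z)=p_b$. On the other hand $\sigma\ge p_a\,\mathcal U(\rho^a)_Z$, so $\mathrm{Tr}(E\sigma)\ge p_a(1-\delta)\ge p_a-\delta$. Therefore $p_a-p_b\le4\delta$, as claimed.

Now place $k=\lfloor L/6\ell\rfloor$ translates of $X$ with gaps of at least $\ell$ rows. Their $r$-neighborhoods are separated by at least $w$ rows. By (T2), both $\rho^b$ and $\mathcal U(\rho^a)$ are product states across these $k$ bands. The root fidelity is multiplicative, does not decrease under partial trace, and is at most $\sqrt{1-T^2}$. Thus

$$
|\langle b|U|a\rangle|\le\Bigl(1-\tfrac1{16}(p_a-p_b)^2\Bigr)^{k/2}.\qquad∎
$$

## IV. RBM Lower Bound for an Arbitrary Local Basis

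**Theorem 4.** Consider a topological code satisfying (F). There is $c>0$, and for every $\beta>0$ there is $\gamma>0$, such that the following holds whenever $L/r\ge1/\gamma$. Fix any unitary $V$ of range $r$. For all code states $\psi$ outside a set of Haar measure at most $\beta$, every RBM $\Phi$ of size $\Lambda\le e^{cL/r}$ satisfies

$$
\mathrm{KL}\bigl(P_\psi\,\big\|\,|\Phi|^2\bigr)\ge\gamma\qquad\text{and}\qquad 1-|\langle\Phi|V|\psi\rangle|^2\ge\frac{\gamma}{\Lambda^2}. \tag{4}
$$

The idea is that the Born distribution of a small RBM is determined, among such distributions, by rough values of the expectations of product operators. Under (F), the code contains many pairs of states on which these expectations agree although the Born distributions differ.

A *product phase* is a function $\chi(\mathbf v)=\prod_i\chi_i(v_i)$ with $|\chi_i|=1$. We also regard it as a diagonal unitary. Let $\|f\|_*$ be the least value of $\sum_k|c_k|$ over expansions $f=\sum_kc_k\chi^{(k)}$ in product phases. This norm is submultiplicative and dominates $\|f\|_\infty$.

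If $x(\mathbf v)$ is a real sum of single-site functions, then $e^{isx}$ is a product phase for every real $s$. Averaging over a Cauchy distribution of $s$ gives

$$
\|e^{-k|x|}\|_*\le1\qquad(k>0). \tag{5}
$$

If moreover $|x|\le\Lambda$, then

$$
|x|=\frac\Lambda2-\frac{4\Lambda}{\pi^2}\sum_{k\ge1\text{ odd}}\frac{\cos(k\pi x/\Lambda)}{k^2},\qquad x=|x+\Lambda|-\Lambda . \tag{6}
$$

So $|x|$, $x$ and $\max(x,0)$ all have norm $O(\Lambda)$.

Complex RBMs can vanish, so their logarithms must be regularized.

**Lemma 5.** For every RBM $\Phi$ of size $\Lambda$ there is a strictly positive probability distribution $Q$ with

$$
Q\ge(1-e^{-\Lambda})|\Phi|^2,\qquad \|\log Q\|_*=O(\Lambda^2).
$$

*Proof.* Write $\theta_j=x_j+iy_j$ and $z_j=e^{-|x_j|+iy_j}$. Then

$$
|\Phi|^2=e^{2f}\prod_{j=1}^m|1+z_j|^2,\qquad f=x_0+\sum_{j=1}^m\max(x_j,0),\qquad |f|\le\Lambda .
$$

Put $\eta=e^{-7\Lambda}/2$, $s=1-\eta$ and $R=e^{2f}\prod_j|1+sz_j|^2>0$. For $|z|\le1$,

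$$
|1+sz|^2-s|1+z|^2=(1-s)(1-s|z|^2)\in[0,\eta].
$$

All the factors $|1+z_j|^2$ and $|1+sz_j|^2$ are at most $4$, so

$$
s^m|\Phi|^2\le R\le|\Phi|^2+e^{2\Lambda}m4^m\eta .
$$

There are at most $e^\Lambda$ configurations, and $m4^m\le e^{3\Lambda}$. Hence

$$
1-\tfrac12e^{-\Lambda}\le s^m\le\sum_{\mathbf v}R(\mathbf v)\le1+\tfrac12e^{-\Lambda},
$$

and $Q=R/\sum R$ satisfies the first claim.

By (6), $\|f\|_*=O((m+1)\Lambda)$. By (5), the series

$$
\log|1+sz_j|=\sum_{k\ge1}\frac{(-1)^{k+1}s^k}{k}\,e^{-k|x_j|}\cos(ky_j)
$$

has norm at most $\log(1/\eta)=O(\Lambda)$. Summing over the $m\le\Lambda$ hidden neurons gives the second claim. ∎

From now on set $c=c_0/8$, fix $V$ and $\gamma$, and assume $L/r\ge1/\gamma$. Call a code state *easy* if some RBM of size at most $e^{cL/r}$ violates one of the inequalities (4). Call two code states $\psi,\psi'$ *twins* if

$$
|\mathbb E_{P_\psi}\chi-\mathbb E_{P_{\psi'}}\chi|=O(e^{-4cL/r})\quad\text{for every product phase }\chi ,
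$$

with a fixed, sufficiently large implied constant.

**Lemma 6.** Easy twins satisfy $d_{\rm TV}(P_\psi,P_{\psi'})=O(\sqrt\gamma)$.

*Proof.* Write $P=P_\psi$. Let $\Phi$, of size $\Lambda$, show that $\psi$ is easy, and take $Q$ from Lemma 5. Since $\Lambda\ge L^2\log2$, we have $\Lambda^2e^{-\Lambda}=O(\gamma)$. We claim that

$$
\mathrm{KL}(P\|Q)=O(\gamma). \tag{7}
$$

If the first inequality in (4) fails, this follows from $Q\ge(1-e^{-\Lambda})|\Phi|^2$.

Suppose the second fails. Since $\sum\sqrt{PQ}\ge\sqrt{1-e^{-\Lambda}}\,|\langle\Phi|V|\psi\rangle|$,

$$
\sum_{\mathbf v}\bigl(\sqrt P-\sqrt Q\bigr)^2\le2\bigl(\gamma\Lambda^{-2}+e^{-\Lambda}\bigr).
$$

For $t\ge0$ we have

$$
t\log t-t+1\le\bigl(9+4\max(\log t,0)\bigr)(\sqrt t-1)^2 .
$$

For $t\le4$ this follows from $\log t\le t-1$, and for $t>4$ from $t\le4(\sqrt t-1)^2$. Substitute $t=P/Q$ and average over $Q$. Since $\log t\le\|\log Q\|_\infty=O(\Lambda^2)$, we again obtain (7).

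Define $P'$ and $Q'$ from $\psi'$ in the same way. Then

$$
\mathrm{KL}(P\|Q')+\mathrm{KL}(P'\|Q)=\mathrm{KL}(P\|Q)+\mathrm{KL}(P'\|Q')+(\mathbb E_P-\mathbb E_{P'})\log\frac Q{Q'} .
$$

By Lemma 5 and the twin property, the last term is $O(e^{2cL/r}e^{-4cL/r})=O(\gamma)$. So both $\mathrm{KL}(P\|Q')$ and $\mathrm{KL}(P'\|Q')$ are $O(\gamma)$. Pinsker's inequality and the triangle inequality finish the proof. ∎

*Proof of Theorem 4.* On the code space define the projectors onto Abelian flux in the two directions,

$$
\Pi=\sum_{d_g=1}|g\rangle\langle g|,\qquad \Pi'=\sum_{d_g=1}|\tilde g\rangle\langle\tilde g| .
$$

*Step 1: both projectors generate twins.* For a product phase $\chi$, let $U_\chi$ be the compression of $V^\dagger\chi V$ to the code space, so that $\mathbb E_{P_\psi}\chi=\langle\psi|U_\chi|\psi\rangle$. The unitary $V^\dagger\chi V$ has range $2r$. Theorem 3 gives

$$
\|[U_\chi,\Pi]\|+\|[U_\chi,\Pi']\|=O(e^{-4cL/r}). \tag{8}
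$$

Since $e^{it\Pi}=1+(e^{it}-1)\Pi$, the states $\psi$ and $e^{it\Pi}\psi$ are twins for all $\psi$ and all real $t$. The same holds for $\Pi'$.

*Step 2: the projectors do not commute.* Let $b$ be a non-Abelian anyon in $a\times\bar a$. The vacuum also occurs in $a\times\bar a$, so $M_g(b)=M_g(1)=1$ for every Abelian $g$. We have $\Pi|1\rangle=|1\rangle$ and $\Pi|b\rangle=0$. By (3) and (T4), the commutator $K=[\Pi,\Pi']$ therefore obeys

$$
\|K\|\ge|\langle b|\Pi'|1\rangle|=\sum_{d_g=1}\frac{d_b}{\mathcal D^2}\ge\mathcal D^{-2}.
$$

*Step 3: one of the projectors produces interference.* Let $e_{\mathbf v}$ be the projection of $V^\dagger|\mathbf v\rangle$ to the code space. Then $P_\psi(\mathbf v)=|\langle e_{\mathbf v}|\psi\rangle|^2$, and $\sum_{\mathbf v}|e_{\mathbf v}\rangle\langle e_{\mathbf v}|$ is the identity on the code space. Put

$$
J_{\mathbf v}=\|\Pi e_{\mathbf v}\|\,\|(1-\Pi)e_{\mathbf v}\|,\qquad J=\sum_{\mathbf v}J_{\mathbf v},
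$$

and define $J'_{\mathbf v}$ and $J'$ from $\Pi'$.

For each $\mathbf v$, choose $s,s'\in\{0,1\}$ to minimize $\|(\Pi-s)e_{\mathbf v}\|$ and $\|(\Pi'-s')e_{\mathbf v}\|$. Since $K=[\Pi-s,\Pi'-s']$, the norm $\|Ke_{\mathbf v}\|$ is at most the sum of these two minima. The larger factor in $J_{\mathbf v}$ is at least $\|e_{\mathbf v}\|/\sqrt2$, and likewise for $J'_{\mathbf v}$. Hence

$$
\mathcal D^{-2}\le\|K\|\le\sum_{\mathbf v}\|Ke_{\mathbf v}\|\,\|e_{\mathbf v}\|\le\sqrt2\,(J+J').
$$

Exchanging the two projectors if necessary, we may assume $J\ge1/(3\mathcal D^2)$.

*Step 4: easy states are rare.* Choose $\psi$ Haar-randomly and $t$ uniformly in $[0,2\pi)$, and put $\psi_t=e^{it\Pi}\psi$. Expanding the two Born probabilities gives

$$
d_{\rm TV}(P_\psi,P_{\psi_t})=\sum_{\mathbf v:\,J_{\mathbf v}>0}J_{\mathbf v}\,\Xi_{\mathbf v},\qquad
\Xi_{\mathbf v}=\bigl|\mathrm{Re}\bigl[(e^{it}-1)\langle f_{\mathbf v}|\psi\rangle\langle\psi|f'_{\mathbf v}\rangle\bigr]\bigr| .
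$$

Here $f_{\mathbf v}$ and $f'_{\mathbf v}$ are the normalizations of $\Pi e_{\mathbf v}$ and $(1-\Pi)e_{\mathbf v}$. They are orthonormal, so every $\Xi_{\mathbf v}$ has the law of a single variable $\Xi$. This law depends only on the dimension of the code, and $\Xi>0$ almost surely.

If the sum is at most $\epsilon$, the configurations with $\Xi_{\mathbf v}\le2\epsilon/J$ carry at least half of the total weight $J$. By Markov's inequality,

$$
\Pr\bigl[d_{\rm TV}(P_\psi,P_{\psi_t})\le\epsilon\bigr]\le2\Pr[\Xi\le2\epsilon/J]. \tag{9}
$$

Let $\mu$ be the measure of the easy states, and let $h(\psi)$ be the fraction of $t$ for which $\psi_t$ is easy. The Haar measure and $h$ are both invariant under $e^{it\Pi}$. So $\psi$ and $\psi_t$ are both easy with probability $\mathbb Eh^2\ge(\mathbb Eh)^2=\mu^2$. Step 1, Lemma 6 and (9) now give

$$
\mu^2\le2\Pr\bigl[\Xi\le O(\sqrt\gamma)\bigr].
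$$

The right side does not depend on $L$, $r$ or $V$, and it is at most $\beta^2$ for small enough $\gamma$. ∎

The proof uses only $|\Phi|$, so the theorem survives when an arbitrary second network supplies the phase. It also survives, with a smaller $c$, when each $W_{ij}$ depends on all visible units within distance $r$ of site $i$, as after convolutional preprocessing. The product phases are then replaced by diagonal unitaries of range $2r$, to which Theorem 3 applies equally.

A hard state can also be found in a short explicit list. Let $\mathcal A_0$ be the set of anyons $x$ with $M_g(x)=1$ for all Abelian $g$, and put

$$
|u\rangle=\sum_{x\in\mathcal A_0,\ d_x=1}|x\rangle,\qquad |u'\rangle=\sum_{x\in\mathcal A_0,\ d_x>1}d_x|x\rangle .
$$

Under (F) both vectors are nonzero, and after normalization they define a logical qubit.

**Corollary 7.** For a topological code satisfying (F), there is $\gamma>0$ with the following property. For every $V$ of range $r\le\gamma L$, at least one of the six Pauli eigenstates of this qubit satisfies (4) for all RBMs of size at most $e^{cL/r}$.

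*Proof.* For $x\in\mathcal A_0$, Eq. (3) gives $\langle y|\Pi'|x\rangle=d_xd_y\mathcal D^{-2}\sum_gM_g(y)$. The character sum vanishes unless $y\in\mathcal A_0$. So the qubit is invariant under $\Pi$ and $\Pi'$, which project it onto the lines through $u$ and $u+u'$.

These lines are neither equal nor orthogonal, so only scalars commute with both projectors on the qubit. By (8), the compression of each $U_\chi$ to the qubit is within $O(e^{-4cL/r})$ of a scalar. Thus any two states of the qubit are twins.

Now project the vectors $e_{\mathbf v}$ to the qubit. The Born distributions of the two eigenstates of a Pauli matrix $\sigma$ are at distance $\frac12\sum_{\mathbf v}|\langle e_{\mathbf v}|\sigma|e_{\mathbf v}\rangle|$. The three distances add up to at least $\frac12\sum_{\mathbf v}\|e_{\mathbf v}\|^2=1$, so one is at least $1/3$. For small $\gamma$, Lemma 6 shows that the two states in that pair cannot both be easy. ∎

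**Example 8 (doubled Fibonacci code).** The anyons $1,\tau,\tau',\tau\tau'$ have dimensions $1,\varphi,\varphi,\varphi^2$, where $\varphi$ is the golden ratio. Since $\tau\times\tau=1+\tau$, condition (F) holds. The qubit is spanned by $|1\rangle$ and $|\tau\rangle+|\tau'\rangle+\varphi|\tau\tau'\rangle$. For typical torus states and polynomial size, this answers the question of [7, 9] negatively in every local basis. The same applies whenever some $d_a^2$ is not an integer, because $d_a^2$ is the sum of the dimensions of the anyons in $a\times\bar a$.

## V. RBM Representability for an Arbitrary Finite Group

We turn to the construction, which extends those of [6, 7, 9]. An *additive statistic* is a map $\ell(\mathbf v)=\sum_i\ell_i(v_i)$ into a finite Abelian group $H$. The next lemma refines the polynomial factorization used in [7] so as to control the weights.

**Lemma 9.** Let $|H|=O(1)$, and let $f:H\to\mathbb C$ satisfy $|f|\le1$. Then $f(\ell(\mathbf v))=\kappa\prod_{j=1}^N(1+e^{\theta_j(\mathbf v)})$, where $N=\mathrm{poly}(n)$, $1\le|\kappa|\le4N$, and each neuron contributes at most $\log2$ to the weight sum in (2).

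*Proof.* Write $H$ as a product of $k$ cyclic groups. Lift the coordinates of each $\ell_i(v_i)$ to integers in $[0,|H|)$ and add them without reduction. Use the $k$ sums as digits in base $n|H|$. This gives an integer $t(\mathbf v)=\sum_it_i(v_i)$ in $[0,N)$, with $N=(n|H|)^k$, which determines $\ell(\mathbf v)$.

Let $\omega=e^{2\pi i/N}$. Discrete Fourier inversion gives a polynomial $F_0$ of degree less than $N$, with coefficients of modulus at most $1$, such that $F_0(\omega^{t(\mathbf v)})=f(\ell(\mathbf v))$. The polynomial

$$
F(z)=F_0(z)+3N(z^N-1)
$$

takes the same values at these points. Its second term is strictly larger in modulus than its first when $|z|\le1/2$ or $|z|\ge2$. So all its roots satisfy $1/2<|z_j|<2$. Take $\kappa=F(0)$ and $e^{\theta_j}=-\omega^{t(\mathbf v)}/z_j$. ∎

Kitaev's model has a label $g_e\in G$ on each oriented edge. These labels define the *group basis*. The code states are the gauge-invariant functions supported on flat connections. The group $G$ is nilpotent of class at most two when its commutator subgroup $G'$ is central.

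**Proposition 10.** Every code state is exactly an RBM of polynomial size in the following cases:

(a) a twisted quantum double of a finite Abelian group, in its standard basis;

(b) Kitaev's model for $G$ of class at most two, after a change of basis on each edge, which is trivial when $G$ is Abelian.

*Proof.* We first bring both codes to a common form. A configuration will consist of an Abelian connection on the lattice and another, possibly trivial, on the dual lattice, such that:

- code states vanish unless both connections are flat;
- on flat configurations, a gauge transformation at one vertex multiplies the amplitude by a phase that depends only on the gauge parameter and on $O(1)$ edge labels.

In case (a) this is the definition of the code space [26]. In case (b), choose a section $s:G/G'\to G$ and use the edge basis

$$
|x,\xi\rangle=|G'|^{-1/2}\sum_{z\in G'}\xi(z)\,|s(x)z\rangle,\qquad x\in G/G',\quad \xi\in\widehat{G'} .
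$$

Flatness of $g$ implies flatness of $x$. Consider a gauge transformation by $k\in G$, with image $\bar k$ in $G/G'$. On an outgoing edge it acts as $|x,\xi\rangle\mapsto\xi(y)^{-1}|\bar kx,\xi\rangle$, where $ks(x)=s(\bar kx)y$. It acts similarly on an incoming edge. This is the required rule for $x$. For $k\in G'$ it is the diagonal phase $\prod_e\xi_e(k)^{\pm1}$, so invariance forces $\xi$ to be flat on the dual lattice.

When $x$ is flat, the holonomy of a plaquette $p$ is $y_p(x)\prod_{e\in p}z_e^{\pm1}\in G'$, where $y_p(x)$ depends only on the four labels $x_e$ around $p$. For $\eta\in\widehat{G'}$, multiplication by $\eta$ of this holonomy fixes every code state. In the new basis it multiplies the $\xi_e$ around $p$ by $\eta^{\pm1}$ and contributes the phase $\eta(y_p(x))$. This is the required rule for $\xi$.

Now write the connections additively and fix rooted spanning trees of both lattices. Let $\phi_o(\mathbf v)$ be the signed sum of the labels along the tree path to a vertex $o$. Let $h(\mathbf v)$ list the holonomies of each connection around two fixed generating cycles. These are additive statistics. A flat configuration is the gauge transform by $\phi$ of the unique flat configuration $\mathbf v_h$ that vanishes on the trees and has holonomies $h$.

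Perform this gauge transformation one vertex at a time, in a fixed order. At each stage, the label of an edge is determined by $h$ and the values of $\phi$ at its ends. So the phase $\Omega_o$ acquired at $o$ depends only on $h$ and $O(1)$ values of $\phi$. For every configuration,

$$
\psi(\mathbf v)=\psi(\mathbf v_{h(\mathbf v)})\prod_o\Omega_o\prod_{\text{faces }p}\mathbf 1[\mathbf v\text{ is flat at }p].
$$

Each of these $O(n)$ factors is a function of an additive statistic in a group of bounded size. Rescale $\psi$ so that $\max_h|\psi(\mathbf v_h)|=1$, and apply Lemma 9 to each factor. The rescaled state has norm between $1$ and $q^{n/2}$. So the normalization and the constants $\kappa$ add only $O(n\log n)$ to the size. ∎

For non-Abelian $G$ the change of basis is necessary, even with unrestricted weights.

**Proposition 11.** Let $G$ be non-Abelian, and consider the uniform superposition of flat connections with trivial holonomy. Every exact RBM for this state in the group basis has $m\ge2^{L/2}/(2|G|)$.

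*Proof.* Set all vertical edges to $1$ and all horizontal edges in column $i$ to $g_i$. The amplitude is then nonzero exactly when $g_1\cdots g_L=1$. Let $\mathbb E_z$ denote the uniform average over tuples with product $z$, and fix $z\in G'\setminus\{1\}$.

The zero sets of the hidden neurons cover all tuples with product $z$ and contain none with product $1$. So the indicator $I_j$ of one zero set has $(\mathbb E_z-\mathbb E_1)I_j\ge1/m$. Writing $\theta_j=x_j+iy_j$, we have

$$
I_j=\lim_{k\to\infty}e^{-k|x_j|}\Bigl(\frac{1-\cos y_j}2\Bigr)^k,
$$

so $\|I_j\|_*\le1$ by (5). Hence some product phase $\chi=\prod_i\chi_i(g_i)$ has $|(\mathbb E_z-\mathbb E_1)\chi|\ge1/m$.

We bound this difference by the Fourier argument familiar from quasirandom groups [27]. For an irreducible representation $\pi$, put $\hat\chi_i(\pi)=\mathbb E_g\,\chi_i(g)\pi(g)$. Then

$$
\mathbb E_z\chi=\sum_\pi\dim\pi\;\mathrm{Tr}\bigl[\pi(z)^{-1}\hat\chi_1(\pi)\cdots\hat\chi_L(\pi)\bigr].
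$$

One-dimensional representations are trivial on $G'$ and cancel in the difference. For the others, Parseval's identity gives $\|\hat\chi_i(\pi)\|\le(\dim\pi)^{-1/2}\le2^{-1/2}$. Thus $1/m\le2\sum_\pi(\dim\pi)^2\,2^{-L/2}=2|G|\,2^{-L/2}$. ∎

**Theorem 12.** Kitaev's code for a finite group $G$ is representable if and only if $G$ is nilpotent of class at most two. It is representable in the group basis if and only if $G$ is Abelian.

*Proof.* In view of Theorem 4 and Propositions 10 and 11, it remains to show that $G'$ is central when (F) fails. The irreducible representations of $G$ are anyons of dimension $\dim\pi$, and they fuse by tensor product. If (F) fails, every $\pi\otimes\bar\pi$ is a sum of one-dimensional representations. Then $G'$ acts trivially on $\pi\otimes\bar\pi$, which is the conjugation action on matrices. So $\pi(G')$ consists of scalars. As this holds for all $\pi$, the subgroup $G'$ is central. ∎

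**Corollary 13.** Let $\mathcal C$ be the anyon theory of a string-net model, and suppose that no $a\times\bar a$ contains an Abelian fermion. The following are equivalent:

1. some topological code with anyon theory $\mathcal C$ is representable;
2. every $a\times\bar a$ consists of Abelian anyons;
3. $\mathcal C$ is the anyon theory of a twisted quantum double of an Abelian group.

*Proof.* Theorem 4 gives $1\Rightarrow2$, and Proposition 10 gives $3\Rightarrow1$. The implication $2\Rightarrow3$ follows from known structure theory.

Let $\mathcal A$ be the group of Abelian anyons, and let $\mathcal B\subseteq\mathcal A$ be generated by the anyons in the products $a\times\bar a$. In a modular category these two subcategories centralize each other exactly, so $|\mathcal A||\mathcal B|=\mathcal D^2$ [28]. Since $\mathcal B$ braids trivially with itself, the topological spin is a homomorphism $\mathcal B\to\{\pm1\}$. By hypothesis it is trivial.

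Condensing the bosons $\mathcal B$ gives the Abelian theory $\mathcal A/\mathcal B$. Condensation preserves the Witt class, string-net theories have trivial Witt class, and an Abelian theory of trivial Witt class has a Lagrangian subgroup [29]. The preimage of that subgroup in $\mathcal A$ is a group of mutually transparent bosons of order $|\mathcal B|\sqrt{|\mathcal A|/|\mathcal B|}=\mathcal D$. A modular category containing such a group is a twisted double of the dual group [30]. ∎

**Example 14 (dihedral groups).** The dihedral group of order $8$ has class two. In the group basis, the exact representation of one of its code states needs at least $2^{L/2}/16$ hidden neurons. A Fourier transform over the center on each edge makes every code state a polynomial-size RBM. The dihedral groups of orders $6$ and $16$ are not representable in any local basis, although the first is solvable and the second is nilpotent.

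## VI. Conclusions and Discussions

We have shown that a single fusion rule prevents polynomial-size RBMs from describing most torus ground states of a topological code, however the local basis is chosen. For finite groups the criterion is sharp. The boundary lies one step beyond the Abelian groups of the stabilizer formalism, at nilpotency class two.

Three questions are not settled here.

1. **The fermionic case.** We do not classify theories in which every $a\times\bar a$ is Abelian but some such product contains a fermion. The doubled Ising model is the simplest example. Representability means here that the whole code space has polynomial-size RBMs in one local basis.
2. **Weights and accuracy.** Theorem 4 charges for the real parts of the weights, and its infidelity bound is inverse polynomial in the size. Removing the first restriction, or reaching constant infidelity, would need further ideas. Recent average-case bounds for inner product [31] may be useful.
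3. **Exceptional states.** The basis in Theorem 4 is fixed before the state is chosen, and the exceptional set cannot be dropped. For every $G$, the sum over all flat connections is a product of plaquette constraints, hence a small RBM by Lemma 9. It remains to determine which phases have no such state at all.
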